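\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Example}

\begin{document}

\title{Convergence of Message-Passing for Distributed Convex Optimisation with Spectral Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that the synchronous message-passing (min-sum) algorithm minimises every pairwise separable objective with condition number $\kappa\le 2$, on any graph and with node variables of any dimension. Convergence is global and linear, and the asymptotic rate is at most $\kappa-1$. Neither the threshold $2$ nor the rate $\kappa-1$ can be improved. The objective need not be quadratic, diagonally dominant or a sum of convex pairwise terms. More generally, we replace the absolute row sums in the usual dominance condition by sums of squares, and then characterise convergence through the bipartite double cover of the objective. Under scaled diagonal dominance itself, we replace the constants in the bounds of Zhang and Fu by the optimal ones.
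\end{abstract}

\section{Introduction}\label{sec1}

Consider a network of $n$ nodes, in which node $i$ holds a variable $x_i\in\mathbb{R}^{m_i}$ and the nodes cooperate to solve
\begin{align}
\min_{x=(x_1,\ldots,x_n)} F(x). \label{eq:co}
\end{align}
The objective $F$ is a sum of smooth terms, each involving one node or two neighbouring nodes. We ask when (\ref{eq:co}) is solved by the {\em message-passing}, or {\em min-sum}, algorithm \cite{Pearl}, run synchronously and without damping or reweighting.

For quadratic $F$, the algorithm is Gaussian belief propagation. It converges under diagonal dominance \cite{Weiss}, and more generally under walk-summability \cite{Malioutov} or convex decomposability \cite{RoyQ}. The last two conditions are equivalent to scaled diagonal dominance, and also to positive definiteness on all graph covers \cite{Ruozzi}. Exact convergence conditions, which involve the limit of the variance recursion, are given in \cite{Su}. The fixed points of that recursion beyond walk-summability are studied in \cite{Watanabe}.

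Much less is known for non-quadratic $F$. Moallemi and Van Roy \cite{Roy} proved convergence for convex factors under scaled diagonal dominance with a parameter $\lambda<1$. Zhang and Fu \cite{ZF}, whose work is our starting point, removed the convexity requirement on the factors. Their main theorem bounds the error after $t$ steps by $\lambda^tM/(1-\lambda)$ times the initial error, where $M$ measures the variation of the diagonal of the Hessian. They asked for better bounds and for a way to relax diagonal dominance. Ding, Maros and Scutari \cite{Ding} recently described \cite{Roy,ZF} as the most general convergence results for min-sum, and avoided the dominance assumption by changing the algorithm. For the related approximate message-passing algorithm with damping, \cite{Rangan} proves convergence for quadratic problems and local stability for strictly convex ones.

Diagonal dominance ignores all cancellation between couplings. It can therefore fail by a factor of order $\sqrt n$ even when the Hessian is close to the identity. We give an analysis that keeps the cancellation, with the following results.
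\begin{itemize}
\item If $\mu I\preceq\nabla^2F(x)\preceq\kappa\mu I$ for all $x$, with $\mu>0$ and $\kappa\le2$, then message-passing converges globally, with an explicit error bound and an asymptotic rate of at most $\kappa-1$. Arbitrary smooth convex functions of the individual variables may be added to $F$ (Theorem~\ref{thm:2}).
\item Under a bound on the sum of the {\em squared} couplings at each node, convergence is decided by the lift of $F$ to the bipartite double cover of the graph. No bound on the condition number is needed (Theorem~\ref{thm:3} and Corollary~\ref{cor:1}).
\item Under scaled diagonal dominance, the factor $M/(1-\lambda)$ can be deleted (Theorem~\ref{thm:4}).
\end{itemize}
Theorem~\ref{thm:6} gives matching lower bounds. In particular, the algorithm can diverge for every $\kappa>2$. Theorem~\ref{thm:4} covers the problems treated in \cite{ZF}, whereas the first two results reach problems that admit no decomposition into convex pairwise terms.

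Section~\ref{sec2} sets out the definitions and the algorithm. Section~\ref{sec3} establishes well-posedness and states the convergence results, which are proved in Section~\ref{sec4}. Section~\ref{sec5} treats quadratic objectives and the lower bounds, and Section~\ref{sec6} lists what remains open.

\section{Problem Formulation}\label{sec2}

\subsection{Distributed Convex Optimisation}

Let $(\mathcal V,\mathcal E)$ be a simple undirected graph on $\mathcal V=\{1,\ldots,n\}$, and let $N_i$ be the set of neighbours of node $i$. Throughout, $F$ is given in the {\em pairwise separation} form
\begin{align}
F(x)=\sum_{i\in\mathcal V}f_i(x_i)+\sum_{\{i,j\}\in\mathcal E}f_{ij}(x_i,x_j), \label{eq:ps}
\end{align}
where the factors are of class $C^2$ and $f_{ji}(x_j,x_i)=f_{ij}(x_i,x_j)$. No factor is required to be convex. We denote a minimiser of $F$ by $x^\star$, the Hessian by $H(x)$ and its blocks by $H_{ij}(x)$. We also put
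\begin{align*}
S_i(x):=\sum_{j\in N_i}H_{ij}(x)H_{ij}(x)^T .
\end{align*}
The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm.

\begin{defn}({\em Scaled Diagonal Dominance} \cite{Roy})
Let all $m_i=1$, $0<\lambda<1$ and $w_1,\ldots,w_n>0$. Then $F$ is $(\lambda,w)$-scaled diagonally dominant if, for all $i$ and $x$,
\begin{align}
\sum_{j\in N_i}w_j|H_{ij}(x)|\le\lambda w_iH_{ii}(x). \label{eq:dd}
\end{align}
\end{defn}

We introduce two alternatives to this condition.

\begin{defn}({\em Spectral Dominance})\label{def:sp}
Let $\delta>0$. Then $F$ is $\delta$-spectrally dominant if, for every $x$, there is a block diagonal matrix $\Delta(x)\succeq0$ such that
\begin{align}
I\preceq H(x)-\Delta(x)\preceq(1+\delta)I. \label{eq:sp}
\end{align}
\end{defn}

\begin{defn}({\em Square Dominance})\label{def:sq}
Let $k>0$ and $0<\ell<1$ satisfy $\theta:=k^2(1+\ell)/(1-\ell)<1$. Then $F$ is $(k,\ell)$-square dominant if, for all $x$, $i$ and $j\in N_i$,
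\begin{align}
H_{ii}(x)\succeq I+S_i(x),\qquad \|S_i(x)\|\le k^2,\qquad \|H_{ij}(x)\|\le\ell. \label{eq:sq}
\end{align}
\end{defn}

Lemma~\ref{lem:1} will show that spectral dominance with $\delta\le1$ implies square dominance.

\begin{rem}\label{rem:scale}
The algorithm below commutes with multiplying $F$ by a positive constant and with any invertible linear change of each $x_i$, provided the initial messages are transformed in the same way. So it is enough that (\ref{eq:sp}) or (\ref{eq:sq}) holds after such a scaling, and the nodes need not know the scaling. In particular, if $\mu I\preceq\nabla^2F_0\preceq\kappa\mu I$ with $\kappa>1$, and the $\psi_i$ are convex and $C^2$, then $(F_0(x)+\sum_i\psi_i(x_i))/\mu$ is $(\kappa-1)$-spectrally dominant.
\end{rem}

The lift of $F$ to the bipartite double cover of the graph is
\begin{align}
\Phi(x,y):=\sum_{i\in\mathcal V}\Big(f_i(x_i)+f_i(y_i)+\sum_{j\in N_i}f_{ij}(x_i,y_j)\Big). \label{eq:Phi}
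\end{align}
It satisfies $\Phi(x,y)=\Phi(y,x)$ and $\Phi(x,x)=2F(x)$, and $(x^\star,x^\star)$ is one of its stationary points.

\subsection{Message-Passing Algorithm}

Given the messages $J^{(t)}_{u\to i}:\mathbb R^{m_i}\to\mathbb R$ at time $t\ge0$, node $i$ forms the functions
\begin{align*}
\gamma_i^{(t)}(x_i)&:=f_i(x_i)+\sum_{u\in N_i}J^{(t)}_{u\to i}(x_i),\\
g_{ij}^{(t)}(x_i,x_j)&:=f_i(x_i)+f_{ij}(x_i,x_j)+\sum_{u\in N_i\setminus j}J^{(t)}_{u\to i}(x_i).
\end{align*}
Its next estimate and its next messages are
\begin{align}
x_i^{(t+1)}:=\arg\min_y\gamma_i^{(t)}(y),\qquad J_{i\to j}^{(t+1)}(s):=\min_y g_{ij}^{(t)}(y,s). \label{eq:mp}
\end{align}
Additive constants in the messages play no role and are omitted. We call
\begin{align*}
y_{i\to j}^{(t+1)}(s):=\arg\min_y g_{ij}^{(t)}(y,s)
\end{align*}
the {\em response} of $i$ to $j$. The responses to node $j$ are collected in $Y_j^{(t)}(s):=(y_{i\to j}^{(t)}(s))_{i\in N_j}$.

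\begin{assumption}\label{as:1}
Each initial message $J^{(0)}_{i\to j}$ is $C^2$, and for every $s$ there is a $z\in\mathbb R^{m_i}$ with
\begin{align}
\nabla^2J^{(0)}_{i\to j}(s)\succeq\nabla_1^2f_{ji}(s,z)-\nabla_{12}f_{ji}(s,z)\nabla_{12}f_{ji}(s,z)^T. \label{eq:init}
\end{align}
\end{assumption}

This holds for the {\em standard start} from any point $x^{(0)}$, namely $J^{(0)}_{i\to j}(s)=f_{ji}(s,x_i^{(0)})$. It still holds if convex $C^2$ functions are added to these messages. For the standard start we set $y^{(0)}_{i\to j}(s)\equiv x_i^{(0)}$.

{\bf Notation}: For a function of two arguments, $\nabla_1$ and $\nabla_2$ are the partial gradients, and $\nabla_1^2$ and $\nabla_{12}$ are the corresponding blocks of the Hessian. For a vector-valued map, $\nabla$ is the Jacobian.

\section{Main Results}\label{sec3}

\subsection{Well-Posedness of Message-Passing}

The following result is the counterpart of \cite[Theorem 1]{ZF} for square dominance, and its proof uses the same induction. The joint Lipschitz bound in P3 is the additional property that we shall need.

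\begin{thm}\label{thm:1}
Let $F$ be $(k,\ell)$-square dominant and let Assumption~\ref{as:1} hold. Then the following are true for all $t\ge0$, $i\in\mathcal V$ and $j\in N_i$.
\begin{itemize}
\item[P1:] $\nabla^2\gamma_i^{(t)}\succeq I$ and $\nabla_1^2g_{ij}^{(t)}\succeq I$. Hence the minimisers in (\ref{eq:mp}) exist and are unique.
\item[P2:] $y_{i\to j}^{(t+1)}$ is $C^1$ and $J_{i\to j}^{(t+1)}$ is $C^2$. Write $y=y_{i\to j}^{(t+1)}(s)$, $B=\nabla_{12}f_{ji}(s,y)$ and $G=G_{i\to j}^{(t+1)}(s):=\nabla_1^2g_{ij}^{(t)}(y,s)$. Then
\begin{align}
\nabla y_{i\to j}^{(t+1)}(s)&=-G^{-1}B^T,\label{eq:dy}\\
\nabla J_{i\to j}^{(t+1)}(s)&=\nabla_1f_{ji}(s,y),\label{eq:dJ}\\
\nabla^2J_{i\to j}^{(t+1)}(s)&=\nabla_1^2f_{ji}(s,y)-BG^{-1}B^T.\label{eq:ddJ}
\end{align}
\item[P3:] $y_{i\to j}^{(t+1)}$ is $\ell$-Lipschitz and $Y_j^{(t+1)}$ is $k$-Lipschitz.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Suppose that the messages at time $t$ satisfy Assumption~\ref{as:1}. Fix $x_i$, and let $z$ be a point with $z_i=x_i$ whose components $z_u$, $u\in N_i$, are those supplied by (\ref{eq:init}) for $J^{(t)}_{u\to i}$ at $x_i$. Then
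\begin{align*}
\nabla^2\gamma_i^{(t)}(x_i)\succeq H_{ii}(z)-S_i(z)\succeq I.
\end{align*}
Taking $z_j=x_j$ instead gives the same bound for $\nabla_1^2g_{ij}^{(t)}(x_i,x_j)$. This proves P1.

The implicit function theorem, applied to $\nabla_1g_{ij}^{(t)}(y,s)=0$, gives (\ref{eq:dy}). Differentiating $J_{i\to j}^{(t+1)}(s)=g_{ij}^{(t)}(y_{i\to j}^{(t+1)}(s),s)$ gives (\ref{eq:dJ}) and then (\ref{eq:ddJ}). Since $G\succeq I$, the messages at time $t+1$ again satisfy Assumption~\ref{as:1}, so the induction continues.

Finally, (\ref{eq:dy}) gives $\|\nabla y_{i\to j}^{(t+1)}\|\le\ell$. Now let $z$ have $z_j=s$ and $z_i=y_{i\to j}^{(t+1)}(s)$ for $i\in N_j$. For any vector $v$,
\begin{align*}
\|\nabla Y_j^{(t+1)}(s)v\|^2\le\sum_{i\in N_j}\|H_{ji}(z)^Tv\|^2=v^TS_j(z)v\le k^2\|v\|^2.
\end{align*}
This proves P3.
\end{IEEEproof}

\subsection{Convergence Properties of Message-Passing}

Our main theorem concerns spectral dominance. By Remark~\ref{rem:scale}, it applies with $\delta=\kappa-1$ to every objective (\ref{eq:ps}) with condition number $1<\kappa\le2$.

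\begin{thm}\label{thm:2}
Let $F$ be $\delta$-spectrally dominant with $0<\delta\le1$, and let Assumption~\ref{as:1} hold. Then the algorithm is well posed, $x^{(t)}\to x^\star$, and
\begin{align}
\limsup_{t\to\infty}\|x^{(t)}-x^\star\|^{1/t}\le\delta. \label{eq:asym}
\end{align}
Moreover, let $\chi$ be any even integer not smaller than the chromatic number of the graph, and put
\begin{align}
\nu:=1-\delta+\frac{\delta}{\chi},\qquad q:=\Big(\frac{12\delta^2}{\nu+12\delta^2}\Big)^{1/2}<1. \label{eq:nuq}
\end{align}
Then the standard start gives, for all $t\ge0$,
\begin{align}
\|x^{(t)}-x^\star\|\le\frac{3}{\nu}\,q^t\,\|x^{(0)}-x^\star\|. \label{eq:rate}
\end{align}
\end{thm}

For $\delta<1$, the inequality $\nu\ge1-\delta$ makes (\ref{eq:rate}) independent of the graph and of the dimensions. We have $q=O(\delta)$ as $\delta\to0$, and $1-q\ge(1-\delta)/26$. So the global factor $q$ matches the optimal rate $\delta$ in order at both ends of the range.

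The next result uses only square dominance. Part (a) does not require $F$ to be convex. We write $\beta:=\sup_{x,y}\|\nabla_{12}\Phi(x,y)\|$. Under (\ref{eq:sq}) this is finite, because each block row of $\nabla_{12}\Phi$ has norm at most $k$.

\begin{thm}\label{thm:3}
Let $F$ be $(k,\ell)$-square dominant and let $\Phi$ be coercive.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:1}, the estimates are bounded, $x^{(t+1)}-x^{(t-1)}\to0$, and every limit point of $(x^{(t+1)},x^{(t)})$ is a stationary point of $\Phi$. We have $x^{(t)}\to x^\star$ for all such initial messages if and only if $(x^\star,x^\star)$ is the only stationary point of $\Phi$.
\item[(b)] If $\nabla^2\Phi\succeq\nu I$ everywhere for some $\nu>0$, then the standard start gives
\begin{align*}
\|x^{(t)}-x^\star\|^2\le\frac4\nu\Big(\frac{C}{1+C}\Big)^t\big(F(x^{(0)})-F(x^\star)\big),\qquad
C:=\frac{\ell+(k^2+(k+\beta)^2)/\nu}{\ell(1-\ell^2)(1-\theta)}.
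\end{align*}
\end{itemize}
\end{thm}

With the diagonal normalised, the hypotheses take a simpler form.

\begin{cor}\label{cor:1}
Suppose that $H_{ii}(x)\succeq I$, $\|S_i(x)\|\le\sigma^2$ and $\|H_{ij}(x)\|\le\alpha$ for all $x$, $i$ and $j\in N_i$, where $\sigma,\alpha>0$. If
\begin{align}
\sigma^2+\alpha^2<\tfrac14\qquad\text{and}\qquad\beta<1, \label{eq:cor}
\end{align}
then message-passing converges linearly to $x^\star$ from every standard start, with a rate bound that depends only on $\sigma$, $\alpha$ and $\beta$.
\end{cor}

For bilinear $f_{ij}$, the number $\beta$ is just the spectral norm of the off-diagonal part of the Hessian.

\begin{exmp}\label{ex:1}
Let $N$ be a power of two, let $K$ be an $N\times N$ Hadamard matrix, and put
\begin{align}
A=I+\frac{\sigma}{\sqrt N}\begin{bmatrix}0&K\\K^T&0\end{bmatrix},\qquad F(x)=\tfrac12x^TAx+\sum_{i=1}^{2N}(x_i^4-b_ix_i). \label{eq:had}
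\end{align}
The eigenvalues of $A$ are $1\pm\sigma$. Theorem~\ref{thm:2} applies for every $N$ if $\sigma\le1/3$, and Corollary~\ref{cor:1} applies if $\sigma^2(1+1/N)<1/4$. On the other hand, (\ref{eq:dd}) at $x=0$ and at a node of least weight forces $\lambda\ge\sigma\sqrt N$. If $\sigma\sqrt N>1$, then $F$ also has no representation (\ref{eq:ps}) with convex factors. Such a representation would imply $\sum_iH_{ii}\ge\sum_{i\ne j}|H_{ij}|$, which fails at $x=0$.
\end{exmp}

Scaled diagonal dominance permits strong individual couplings, so it is not a special case of square dominance. We treat it separately. Let $\|v\|_w:=\max_i|v_i|/w_i$.

\begin{thm}\label{thm:4}
Let $F$ be $(\lambda,w)$-scaled diagonally dominant, with $d_i:=\inf_xH_{ii}(x)>0$ for all $i$. Then the standard start gives
\begin{align}
\|x^{(t)}-x^\star\|_w\le\lambda^t\|x^{(0)}-x^\star\|_w. \label{eq:dd1}
\end{align}
More generally, let $\lambda\le\rho<1/\lambda$. Suppose that each initial message is $C^2$ and that, for every $s$, there is a $z$ with
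\begin{align}
\nabla^2J^{(0)}_{i\to j}(s)\ge\nabla_1^2f_{ji}(s,z)-\rho\frac{w_i}{w_j}|\nabla_{12}f_{ji}(s,z)|. \label{eq:init2}
\end{align}
Then, for all $t\ge0$,
\begin{align}
\|x^{(t+1)}-x^\star\|_w\le\frac{\lambda^t\epsilon}{1-\rho\lambda},\qquad
\epsilon:=\max_i\frac{\sum_{u\in N_i}|\nabla_1f_{iu}(x_i^\star,x_u^\star)-\nabla J^{(0)}_{u\to i}(x_i^\star)|}{w_id_i}. \label{eq:dd2}
\end{align}
\end{thm}

\begin{rem}
The proof of \cite[Theorem 2]{ZF} concerns the minimiser of $\gamma_i^{(t)}$, which is $x_i^{(t+1)}$ here. With the indices matched, that theorem has the extra factor $M/(1-\lambda)$ in (\ref{eq:dd1}), where $M=\max_i\sup_xH_{ii}(x)/d_i$ may be infinite. It has $1-\lambda$ in place of $1-\rho\lambda$ in (\ref{eq:dd2}). Since (\ref{eq:init2}) weakens as $\rho$ grows, our denominator is $1-\lambda\max\{\rho,\lambda\}$ for any $0\le\rho<1/\lambda$. This is an improvement for $\rho<1$. For $\rho>1$ it is a necessary correction, by Theorem~\ref{thm:6}(b).
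\end{rem}

\section{Proofs of Theorems~\ref{thm:2}--\ref{thm:4}}\label{sec4}

The proofs in \cite{Roy,ZF} bound the absolute contributions of walks on a computation tree, and so cannot see cancellation. We compare message-passing with the Jacobi iteration $x^{(t+1)}=\arg\min_x\Phi(x,x^{(t)})$ instead. Two older ideas lie behind this. One is that $\Phi(x^{(t+1)},x^{(t)})$ is a Lyapunov function for parallel updates of a symmetric network, which explains why such networks have period at most two \cite{Goles,Marcus}. The other is that belief propagation differs from the naive update by a reaction term of second order in the couplings \cite{TAP,DMM}. We obtain an exact form of the second statement, and show that the decrease of $\Phi$ absorbs the reaction term.

\subsection{The Double Cover}

For $z=(z_i)_{i\in N_j}$, define
\begin{align*}
F_j(s;z):=f_j(s)+\sum_{i\in N_j}f_{ji}(s,z_i).
\end{align*}
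When $z$ is a full vector, only its part $z_{N_j}$ is used. Then
\begin{align}
\Phi(x,y)=\sum_jF_j(x_j;y)+\sum_jf_j(y_j). \label{eq:PhiF}
\end{align}
So $\nabla_1^2\Phi(x,y)$ is block diagonal, and its $j$-th block is $H_{jj}$ evaluated at $y$ with $y_j$ replaced by $x_j$. The $(i,j)$ block of $\nabla_{12}\Phi(x,y)$ is $\nabla_{12}f_{ij}(x_i,y_j)$ if $j\in N_i$, and zero otherwise. These blocks do not come from the Hessian of $F$ at any single point. We handle this by decoupling with a random bipartition, a device found in \cite{BT}.

\begin{lem}\label{lem:1}
Let $F$ be $\delta$-spectrally dominant with $\delta\le1$. Then $F$ is $(\delta/2,\delta/2)$-square dominant, $\beta\le\delta(1-1/\chi)$, and $\nabla^2\Phi\succeq\nu I$ with $\nu$ as in (\ref{eq:nuq}).
\end{lem}

\begin{IEEEproof}
Let $P(x):=H(x)-\Delta(x)-I$. Since $0\preceq P\preceq\delta I$, we have $P^2\preceq\delta P$. The $i$-th diagonal block of this inequality reads
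\begin{align}
S_i\preceq\delta P_{ii}-P_{ii}^2. \label{eq:SP}
\end{align}
Hence $S_i\preceq P_{ii}\preceq H_{ii}-I$ and $\|H_{ij}\|^2\le\|S_i\|\le\delta^2/4$. With $k=\ell=\delta/2$ we have $\theta\le3/4$, so $F$ is square dominant.

Fix a proper colouring of the graph from a set of $\chi$ colours. Choose $\chi/2$ of the colours uniformly at random, and let $\mathcal A$ be the set of nodes that carry them. Each node lies in $\mathcal A$ with probability $1/2$. For adjacent $i$ and $j$, the event $\{i\in\mathcal A,\ j\notin\mathcal A\}$ has probability $\chi/(4(\chi-1))$.

Fix $x$, $y$ and unit vectors $a$, $b$. Let $z$ agree with $x$ on $\mathcal A$ and with $y$ off $\mathcal A$. Obtain $a'$ from $a$ by zeroing the blocks outside $\mathcal A$, and $b'$ from $b$ by zeroing the blocks in $\mathcal A$. The vectors $a'$ and $b'$ are supported on disjoint sets of nodes, so
\begin{align*}
a'^T\nabla_{12}\Phi(x,y)b'=a'^T\Big(P(z)-\frac\delta2I\Big)b'\le\frac\delta2\|a'\|\|b'\|\le\frac\delta4\big(\|a'\|^2+\|b'\|^2\big).
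\end{align*}
Taking expectations gives $\frac{\chi}{4(\chi-1)}a^T\nabla_{12}\Phi(x,y)b\le\delta/4$, which is the bound on $\beta$. Both diagonal blocks of $\nabla^2\Phi$ are at least $I$, so $\nabla^2\Phi\succeq(1-\beta)I\succeq\nu I$.
\end{IEEEproof}

\subsection{The Reaction Term}

In this subsection, $F$ is $(k,\ell)$-square dominant and Assumption~\ref{as:1} holds. Put $t_0=0$ for the standard start and $t_0=1$ otherwise. For $t\ge t_0$ the responses $y_{i\to j}^{(t)}$ are defined, and by (\ref{eq:dJ}) or the definition of the standard start,
\begin{align}
\nabla J_{i\to j}^{(t)}(s)=\nabla_1f_{ji}\big(s,y_{i\to j}^{(t)}(s)\big),\qquad \nabla\gamma_j^{(t)}(s)=\nabla_1F_j\big(s;Y_j^{(t)}(s)\big). \label{eq:grad}
\end{align}
Also, $\|S_j\|\le k^2$ implies
\begin{align}
\|\nabla_1F_j(s;z)-\nabla_1F_j(s;z')\|\le k\|z_{N_j}-z'_{N_j}\|. \label{eq:lip}
\end{align}
For $t\ge t_0$, define the reaction terms
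\begin{align}
e_{i\to j}^{(t)}:=y_{i\to j}^{(t)}(x_j^{(t+1)})-x_i^{(t)}. \label{eq:e}
\end{align}
The optimality condition for $x_j^{(t+1)}$ is then a perturbed Jacobi step:
\begin{align}
\nabla_1F_j\big(x_j^{(t+1)};(x_i^{(t)}+e_{i\to j}^{(t)})_{i\in N_j}\big)=0. \label{eq:jac}
\end{align}
The following identity links the reaction terms at consecutive times.

\begin{lem}\label{lem:2}
For all $t>t_0$ and all adjacent $i$ and $j$,
\begin{align}
y_{i\to j}^{(t)}\big(x_j^{(t-1)}+e_{j\to i}^{(t-1)}\big)=x_i^{(t)}. \label{eq:rec}
\end{align}
\end{lem}

\begin{IEEEproof}
By (\ref{eq:e}), the argument on the left is $s:=y_{j\to i}^{(t-1)}(x_i^{(t)})$. We have
\begin{align*}
\nabla_1g_{ij}^{(t-1)}(x_i^{(t)},s)=\nabla\gamma_i^{(t-1)}(x_i^{(t)})+\nabla_1f_{ij}(x_i^{(t)},s)-\nabla J_{j\to i}^{(t-1)}(x_i^{(t)}).
\end{align*}
The first term vanishes by (\ref{eq:mp}), and the other two cancel by (\ref{eq:grad}). By P1, $x_i^{(t)}$ is therefore the minimiser of $g_{ij}^{(t-1)}(\cdot,s)$.
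\end{IEEEproof}

Comparing (\ref{eq:e}) with (\ref{eq:rec}) shows that the reaction terms are driven by the two-step difference $x^{(t+1)}-x^{(t-1)}$. The same difference governs the decrease of $\Phi$. To make this precise, put
\begin{align*}
U_t:=\|x^{(t+1)}-x^{(t-1)}\|,\qquad E_t:=\Big(\sum_j\sum_{i\in N_j}\|e_{i\to j}^{(t)}\|^2\Big)^{1/2},\qquad \Phi_t:=\Phi(x^{(t+1)},x^{(t)}).
\end{align*}
The standard start has $E_0=0$.

\begin{lem}\label{lem:3}
For all $t>t_0$,
\begin{align}
E_t&\le kU_t+\ell E_{t-1},\label{eq:E}\\
2(\Phi_{t-1}-\Phi_t)&\ge(1-k^2)U_t^2-2k\ell U_tE_{t-1},\label{eq:desc}\\
\|\nabla\Phi(x^{(t+1)},x^{(t)})\|^2&\le k^2E_t^2+(\beta U_t+kE_{t-1})^2.\label{eq:gPhi}
\end{align}
\end{lem}

\begin{IEEEproof}
Fix a node $j$ and put
\begin{align*}
u_j:=\|x_j^{(t+1)}-x_j^{(t-1)}\|,\qquad \varepsilon_j:=\Big(\sum_{i\in N_j}\|e_{j\to i}^{(t-1)}\|^2\Big)^{1/2}.
\end{align*}
Then $\sum_ju_j^2=U_t^2$ and $\sum_j\varepsilon_j^2=E_{t-1}^2$. By (\ref{eq:rec}) and the first bound in P3, $\|Y_j^{(t)}(x_j^{(t-1)})-x^{(t)}_{N_j}\|\le\ell\varepsilon_j$. Let $s_\tau:=(1-\tau)x_j^{(t-1)}+\tau x_j^{(t+1)}$ for $0\le\tau\le1$. The second bound in P3 gives
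\begin{align}
\|Y_j^{(t)}(s_\tau)-x^{(t)}_{N_j}\|\le k\tau u_j+\ell\varepsilon_j. \label{eq:path}
\end{align}
Setting $\tau=1$ and applying Minkowski's inequality over $j$ proves (\ref{eq:E}).

By (\ref{eq:grad}), (\ref{eq:lip}) and (\ref{eq:path}), the gradients of $F_j(\cdot\,;x^{(t)})$ and $\gamma_j^{(t)}$ at $s_\tau$ differ by at most $k(k\tau u_j+\ell\varepsilon_j)$. By P1, $\gamma_j^{(t)}(s_0)-\gamma_j^{(t)}(s_1)\ge u_j^2/2$. Integrating along the segment yields
\begin{align*}
F_j(x_j^{(t-1)};x^{(t)})-F_j(x_j^{(t+1)};x^{(t)})\ge\tfrac12u_j^2-\tfrac12k^2u_j^2-k\ell u_j\varepsilon_j.
\end{align*}
By (\ref{eq:PhiF}) and the symmetry of $\Phi$, the left sides sum over $j$ to $\Phi_{t-1}-\Phi_t$. The Cauchy--Schwarz inequality now gives (\ref{eq:desc}).

Finally, (\ref{eq:PhiF}), (\ref{eq:lip}) and (\ref{eq:jac}) show that
\begin{align}
\|\nabla_1\Phi(x^{(t+1)},x^{(t)})\|\le kE_t\qquad\text{for all }t\ge t_0. \label{eq:g1}
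\end{align}
The other partial gradient equals $\nabla_1\Phi(x^{(t)},x^{(t+1)})$. It is within $\beta U_t$ of $\nabla_1\Phi(x^{(t)},x^{(t-1)})$, whose norm is at most $kE_{t-1}$. This proves (\ref{eq:gPhi}).
\end{IEEEproof}

\subsection{Global Convergence}

For a weight $c>0$, our Lyapunov function is
\begin{align*}
L_t:=2\big(\Phi_t-\Phi(x^\star,x^\star)\big)+cE_t^2.
\end{align*}
For $t>t_0$, abbreviate $U=U_t$, $E=E_{t-1}$ and $Z=kU+\ell E$. Then $E_t\le Z$ by (\ref{eq:E}), and (\ref{eq:desc}) gives
\begin{align}
L_{t-1}-L_t\ge(1-k^2)U^2-2k\ell UE+cE^2-cZ^2. \label{eq:L1}
\end{align}
If $\nabla^2\Phi\succeq\nu I$, then $2\nu(\Phi-\min\Phi)\le\|\nabla\Phi\|^2$. In that case strong convexity and (\ref{eq:gPhi}) give
\begin{align}
\nu\|x^{(t)}-x^\star\|^2+cE_t^2\le L_t\le\frac{k^2Z^2+(\beta U+kE)^2}{\nu}+cZ^2, \label{eq:L2}
\end{align}
and the first inequality also holds for $t=t_0$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:3}]
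Take $c=\ell$. Put $h:=k/(1-\ell)$ and $W:=E-hU$, so that $E=hU+W$, $Z=hU+\ell W$ and $\theta=(1-\ell^2)h^2$. The right side of (\ref{eq:L1}) equals
\begin{align*}
\mathcal D:=U^2+(1+\ell)(\ell E^2-Z^2)=(1-\theta)U^2+\ell(1-\ell^2)W^2.
\end{align*}
Let $\eta:=\ell(1-\ell^2)(1-\theta)$. By the Cauchy--Schwarz inequality,
\begin{align*}
(hU+|W|)^2\le\Big(\frac{h^2}{1-\theta}+\frac1{\ell(1-\ell^2)}\Big)\mathcal D=\frac{\ell\theta+1-\theta}{\eta}\,\mathcal D\le\frac{\mathcal D}{\eta}.
\end{align*}
Since also $\eta U^2\le\mathcal D$, we obtain
\begin{align}
L_{t-1}-L_t\ge\eta\max\{U,E,Z\}^2. \label{eq:L3}
\end{align}

(a) By (\ref{eq:L3}), $L_t$ is non-increasing. Since $\Phi$ is coercive, the estimates are bounded and $L_t$ converges. Hence $U_t\to0$ and $E_t\to0$, and every limit point is stationary by (\ref{eq:gPhi}). If the stationary point is unique, then $x^{(t)}\to x^\star$.

Conversely, let $(y,x)$ be any stationary point of $\Phi$, and use the standard start from $x$. Then $\gamma_j^{(0)}=F_j(\cdot\,;x)$, so $x^{(1)}=y$. Suppose that $E_{t-1}=0$ and that $(x^{(t)},x^{(t-1)})$ is stationary. By (\ref{eq:rec}), $Y_j^{(t)}(x_j^{(t-1)})=x_{N_j}^{(t)}$. Therefore $\nabla\gamma_j^{(t)}(x_j^{(t-1)})=\nabla_1F_j(x_j^{(t-1)};x^{(t)})=0$, which gives $x^{(t+1)}=x^{(t-1)}$ and $E_t=0$. By induction, the estimates are $x,y,x,y,\ldots$, and they tend to $x^\star$ only if $x=y=x^\star$.

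(b) From (\ref{eq:L2}) and (\ref{eq:L3}) we get $L_t\le C(L_{t-1}-L_t)$, that is, $L_t\le\frac{C}{1+C}L_{t-1}$. Since $x^{(1)}$ minimises $\Phi(\cdot,x^{(0)})$ and $E_0=0$, we have $L_0\le4(F(x^{(0)})-F(x^\star))$. The first inequality in (\ref{eq:L2}) finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:1}]
Choose $k\in(0,1)$ with $k/(1+k^2)=\sigma$, and put $\ell=(1+k^2)\alpha$. Then $(1+k^2)F$ satisfies (\ref{eq:sq}). Moreover,
\begin{align*}
\ell<2\alpha<\sqrt{1-4\sigma^2}=\frac{1-k^2}{1+k^2},
\end{align*}
which gives $\theta<1$. We also have $\nabla^2\Phi\succeq(1-\beta)I$. So Theorem~\ref{thm:3}(b) applies to $(1+k^2)F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}, except (\ref{eq:asym})]
By Lemma~\ref{lem:1}, the preceding results apply with $k=\ell=\delta/2\le1/2$, $\beta\le2k$ and $\nu$ as in (\ref{eq:nuq}). Now $Z=k(U+E)$. Take $c=1/2$. The right side of (\ref{eq:L1}) is smallest when $k=\ell=1/2$, so
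\begin{align*}
8(L_{t-1}-L_t)\ge5U^2-6UE+3E^2.
\end{align*}
Since $\chi\ge2$, we have $\nu\le1-k$ and hence $k^2+\nu/2\le1/2$. Thus (\ref{eq:L2}) gives
\begin{align}
\nu L_t\le\tfrac12k^2(U+E)^2+k^2(2U+E)^2=\frac{\delta^2}8(9U^2+10UE+3E^2). \label{eq:L4}
\end{align}
The two quadratic forms satisfy
\begin{align*}
12(5U^2-6UE+3E^2)-(9U^2+10UE+3E^2)=51U^2-82UE+33E^2\ge0,
\end{align*}
because $41^2=1681<1683=51\cdot33$. It follows that $\nu L_t\le12\delta^2(L_{t-1}-L_t)$, that is, $L_t\le q^2L_{t-1}$. By (\ref{eq:L2}), $x^{(t)}\to x^\star$ and $E_t\to0$.

For the standard start, let $r_t:=\|x^{(t)}-x^\star\|$. From $\nabla_1^2\Phi\succeq I$ and (\ref{eq:g1}),
\begin{align*}
r_{t+1}\le\|\nabla_1\Phi(x^{(t+1)},x^{(t)})-\nabla_1\Phi(x^\star,x^{(t)})\|\le kE_t+\beta r_t.
\end{align*}
As $E_0=0$ and $E_1\le kU_1$, this gives $r_1\le r_0$ and $r_2\le r_0+U_1/4$. Together with $U_1\le r_0+r_2$, it yields $U_1\le8r_0/3$. By (\ref{eq:L4}) and $q^2\ge12\delta^2/13$, we get $\nu L_1\le8\delta^2r_0^2\le9q^2r_0^2$. Hence $\nu^2r_t^2\le\nu L_t\le9q^{2t}r_0^2$ for $t\ge1$. This proves (\ref{eq:rate}), the case $t=0$ being trivial.
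\end{IEEEproof}

\subsection{The Asymptotic Rate}

To finish the proof of Theorem~\ref{thm:2}, we linearise (\ref{eq:jac}) and (\ref{eq:rec}) at $x^\star$ and locate the eigenvalues. Real and non-real eigenvalues are separated through a quadratic form, in the manner of Kotani and Sunada \cite{KS} for non-backtracking matrices. In this subsection, $H$, $S_i$ and the matrix $P$ of Lemma~\ref{lem:1} are evaluated at $x^\star$ unless an argument is shown.

\begin{IEEEproof}[Proof of (\ref{eq:asym})]
{\em Step 1: the curvatures converge.} On families of symmetric matrices $G_{i\to j}\succeq I$, consider the map
\begin{align*}
\mathcal R(G)_{i\to j}:=H_{ii}-\sum_{u\in N_i\setminus j}H_{iu}G_{u\to i}^{-1}H_{iu}^T.
\end{align*}
By (\ref{eq:sq}), it preserves this closed set. We have $\|X^{-1}-X'^{-1}\|\le\|X-X'\|$ for $X,X'\succeq I$, and $\|\sum_uH_{iu}X_uH_{iu}^T\|\le k^2\max_u\|X_u\|$. So $\mathcal R$ contracts the norm $\max_{i,j}\|G_{i\to j}\|$ by the factor $k^2<1$, and it has a fixed point $(G_{i\to j})$.

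For $t\ge2$, (\ref{eq:ddJ}) gives
\begin{align}
G_{i\to j}^{(t)}(s)=H_{ii}(z)-\sum_{u\in N_i\setminus j}H_{iu}(z)G_{u\to i}^{(t-1)}(z_i)^{-1}H_{iu}(z)^T. \label{eq:ric}
\end{align}
Here $z_j=s$, $z_i=y_{i\to j}^{(t)}(s)$, $z_u=y_{u\to i}^{(t-1)}(z_i)$ for $u\in N_i\setminus j$, and the other components may be taken from $x^\star$. By P3, on every directed edge,
\begin{align*}
\|y_{i\to j}^{(t)}(s)-x_i^{(t)}\|\le\ell\|s-x_j^{(t+1)}\|+E_t.
\end{align*}
Hence $z\to x^\star$ in the joint limit $t\to\infty$, $s\to x_j^\star$. Let
\begin{align*}
\omega:=\max_{i,\ j\in N_i}\ \limsup_{t\to\infty,\ s\to x_j^\star}\|G_{i\to j}^{(t)}(s)-G_{i\to j}\|.
\end{align*}
This is finite because $I\preceq G_{i\to j}^{(t)}(s)\preceq H_{ii}(z)$. Subtracting the fixed point equation from (\ref{eq:ric}) and using continuity of the Hessian gives $\omega\le k^2\omega$. So $\omega=0$. By (\ref{eq:dy}), $\nabla y_{i\to j}^{(t)}(s)\to-G_{i\to j}^{-1}H_{ij}$ in the same limit.

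{\em Step 2: the limiting recursion.} Write $H=D+R$, where $D$ is the block diagonal part, and let $G:=\mathrm{diag}(G_{i\to j})$. For $\xi$ indexed by nodes and $e$ indexed by directed edges, define
\begin{align*}
(Q\xi)_{i\to j}:=H_{ij}\xi_j,\qquad (Te)_{i\to j}:=H_{ij}e_{j\to i}.
\end{align*}
Then $Q^TQ=\mathrm{diag}(S_j)$, and $T$ is symmetric with $\|T\|\le\delta/2$. Put $\xi^{(t)}:=x^{(t)}-x^\star$. By (\ref{eq:e}) and (\ref{eq:rec}),
\begin{align*}
e_{i\to j}^{(t)}=y_{i\to j}^{(t)}(x_j^{(t+1)})-y_{i\to j}^{(t)}\big(x_j^{(t-1)}+e_{j\to i}^{(t-1)}\big).
\end{align*}
Apply the integral form of the mean value theorem to this identity, and to the difference between (\ref{eq:jac}) and $\nabla_1F_j(x_j^\star;x^\star)=0$. The result is a homogeneous linear system whose coefficients converge, by Step 1, to those of
\begin{align}
D\xi^{(t+1)}+R\xi^{(t)}+Q^Te^{(t)}=0,\qquad Ge^{(t)}+Q(\xi^{(t+1)}-\xi^{(t-1)})-Te^{(t-1)}=0. \label{eq:lin}
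\end{align}
Since $D-Q^TG^{-1}Q\succeq I$, the system (\ref{eq:lin}) is uniquely solvable for $(\xi^{(t+1)},e^{(t)})$. So for large $t$, the vector $v_t:=(\xi^{(t+1)},\xi^{(t)},e^{(t)})$ satisfies $v_t=\Lambda_tv_{t-1}$, where $\Lambda_t$ tends to the transition matrix $\Lambda$ of (\ref{eq:lin}). There are induced norms in which the norm of $\Lambda$ is arbitrarily close to its spectral radius. Hence $\limsup_t\|v_t\|^{1/t}$ is at most that spectral radius.

{\em Step 3: the eigenvalues.} Suppose that $\Lambda$ has an eigenvalue $\zeta$ with $|\zeta|>\delta$. Then there is a complex pair $(\xi,e)\ne0$ with
\begin{align}
(\zeta D+R)\xi+Q^Te=0,\qquad(\zeta G-T)e=-(\zeta^2-1)Q\xi. \label{eq:eig}
\end{align}
The symmetric matrix $G^{-1/2}TG^{-1/2}$ has eigenvalues $\tau_r\in[-\delta/2,\delta/2]$. So $\zeta G-T$ is invertible, $\xi\ne0$, and we may take $\|\xi\|=1$. Let $p_r$ be the squared moduli of the coordinates of $G^{-1/2}Q\xi$ in a corresponding orthonormal eigenbasis. Put
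\begin{align*}
p:=\sum_rp_r,\qquad d:=\xi^*D\xi,\qquad a:=\xi^*R\xi,\qquad m:=\xi^*\mathrm{diag}(P_{ii})\xi\in[0,\delta].
\end{align*}
By (\ref{eq:sp}), $d\ge1+m$ and $-m\le a\le\delta-m$. By (\ref{eq:SP}) and the Cauchy--Schwarz inequality, $p\le\|Q\xi\|^2\le m(\delta-m)$. Since $\delta\le1$, this is at most $\min\{m,\delta-m\}$. Therefore
\begin{align}
d-p\ge1,\qquad p\le\delta^2/4,\qquad|a|+p\le\delta. \label{eq:dap}
\end{align}
Eliminating $e$ from (\ref{eq:eig}) and multiplying by $\xi^*$ gives $\zeta d+a=\sum_rp_r(\zeta^2-1)/(\zeta-\tau_r)$. Equivalently,
\begin{align}
\zeta(d-p)+\sum_rp_r\frac{1-\tau_r^2}{\zeta-\tau_r}=-a+\sum_rp_r\tau_r. \label{eq:char}
\end{align}
The right side is real, and by (\ref{eq:dap}) its modulus is at most $\delta$. The imaginary part of the left side is
\begin{align*}
\Big(d-p-\sum_rp_r\frac{1-\tau_r^2}{|\zeta-\tau_r|^2}\Big)\,\mathrm{Im}\,\zeta.
\end{align*}
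The bracket is positive, by (\ref{eq:dap}) and $|\zeta-\tau_r|>\delta/2$. So $\zeta$ is real. But then every nonzero term on the left of (\ref{eq:char}) has the sign of $\zeta$, and the left side has modulus at least $|\zeta|>\delta$. This contradiction proves (\ref{eq:asym}).
\end{IEEEproof}

\subsection{Scaled Diagonal Dominance}

In this case a maximum principle for the responses takes the place of the Lyapunov function.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:4}]
By Gershgorin's theorem, $F$ is strongly convex, so $x^\star$ exists. Passing to the variables $(x_i-x_i^\star)/w_i$, we may assume that $x^\star=0$ and all $w_i=1$.

We first recall the well-posedness argument of \cite[Theorem 1]{ZF}. Suppose that the messages at time $t$ satisfy (\ref{eq:init2}), as the standard start does. Choosing $z$ as in the proof of Theorem~\ref{thm:1} and using (\ref{eq:dd}), we get
\begin{align}
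\nabla^2\gamma_i^{(t)}\ge(1-\rho\lambda)d_i,\qquad
\nabla_1^2g_{ij}^{(t)}\ge(1-\rho\lambda)H_{ii}(z)+\rho|H_{ij}(z)|\ge\frac{|H_{ij}(z)|}\lambda. \label{eq:ddwp}
\end{align}
So both functions are strongly convex in $x_i$, and P2 holds. By (\ref{eq:ddJ}) and $\lambda\le\rho$, the next messages satisfy (\ref{eq:init2}) again. In particular, (\ref{eq:grad}) is valid for $t\ge t_0$.

Integrating the $i$-th row of the Hessian from $0$ to a point $z$, and using (\ref{eq:dd}), shows that
\begin{align}
\frac{\partial F}{\partial x_i}(z)=0\quad\Longrightarrow\quad|z_i|\le\lambda\max_{u\in N_i}|z_u|. \label{eq:max}
\end{align}
Fix $c\in[\lambda,1/\lambda)$. Suppose that, at some time $t\ge t_0$ and for some $r\ge0$,
\begin{align}
|y_{i\to j}^{(t)}(s)|\le\max\{r,c|s|\}\qquad\text{for all }s\text{ and all directed edges}. \label{eq:ind}
\end{align}
By (\ref{eq:grad}) and (\ref{eq:max}), $|x_i^{(t+1)}|\le\lambda\max\{r,c|x_i^{(t+1)}|\}$. Since $\lambda c<1$, this means $|x_i^{(t+1)}|\le\lambda r$. In the same way, $y=y_{i\to j}^{(t+1)}(s)$ satisfies $|y|\le\lambda\max\{|s|,r,c|y|\}$, and so $|y|\le\max\{\lambda r,\lambda|s|\}$. Thus (\ref{eq:ind}) holds at time $t+1$ with $\lambda r$ in place of $r$.

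The standard start satisfies (\ref{eq:ind}) at $t=0$ with $c=1$ and $r=\|x^{(0)}\|_w$. This proves (\ref{eq:dd1}).

For (\ref{eq:dd2}), first let $\rho>\lambda$, and take $c=1/\rho$ and $r=\epsilon/(1-\rho\lambda)$. Since $\nabla F(0)=0$, both $|\nabla\gamma_i^{(0)}(0)|$ and $|\nabla_1g_{ij}^{(0)}(0,0)|$ are at most $\epsilon d_i$. The first bound in (\ref{eq:ddwp}) then gives (\ref{eq:dd2}) for $t=0$. Let $y=y_{i\to j}^{(1)}(s)$, and let $p$ be the mean of $|\nabla_{12}f_{ij}|$ on the segment from $(0,0)$ to $(y,s)$. Integrate the derivative of $\nabla_1g_{ij}^{(0)}$ along this segment. By (\ref{eq:ddwp}),
\begin{align*}
\big((1-\rho\lambda)d_i+\rho p\big)|y|\le\epsilon d_i+p|s|=(1-\rho\lambda)d_i\,r+\rho p\,c|s|.
\end{align*}
So (\ref{eq:ind}) holds at $t=1$, and (\ref{eq:dd2}) follows for all $t\ge1$. The case $\rho=\lambda$ is obtained by letting $\rho$ decrease to $\lambda$.
\end{IEEEproof}

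\section{Message-Passing for Quadratic Optimisation}\label{sec5}

Let $F(x)=\frac12x^TAx-b^Tx$ with $A\succ0$, separated as $f_i=\frac12x_i^TA_{ii}x_i-b_i^Tx_i$ and $f_{ij}=x_i^TA_{ij}x_j$. Let $D$ be the block diagonal part of $A$.

\subsection{Convergence Properties}

Under square dominance, the exact convergence condition for Gaussian belief propagation turns out to be the classical one for the block Jacobi method.

\begin{thm}\label{thm:5}
Let the quadratic $F$ be square dominant. Then message-passing converges to $A^{-1}b$ from every standard start if and only if $2D-A\succ0$.
\end{thm}

\begin{IEEEproof}
In the coordinates $(x\pm y)/\sqrt2$, the Hessian of $\Phi$ is $\mathrm{diag}(A,2D-A)$. Sufficiency therefore follows from Theorem~\ref{thm:3}.

For necessity, note that neither (\ref{eq:L3}) nor the construction of the periodic orbit in the proof of Theorem~\ref{thm:3}(a) used coercivity. If $2D-A$ is singular, then $\Phi$ has a second stationary point, whose orbit does not tend to $x^\star$. If $2D-A$ has a negative eigenvalue, choose $(y,x)$ with $\Phi(y,x)<\Phi(x^\star,x^\star)$ and start from $x$. Then $\Phi_0\le\Phi(y,x)$, and (\ref{eq:L3}) gives $2(\Phi_t-\Phi(x^\star,x^\star))\le L_t\le L_0<0$ for all $t$. This excludes $x^{(t)}\to x^\star$.
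\end{IEEEproof}

\subsection{Sharpness of the Bounds}

\begin{thm}\label{thm:6}
The following hold already for quadratic objectives with scalar variables.
\begin{itemize}
\item[(a)] For any $0<r<\delta$, there are an objective with condition number at most $1+\delta$ and a standard start $x^{(0)}\ne x^\star$ such that $\|x^{(t)}-x^\star\|\ge r^t\|x^{(0)}-x^\star\|$ for all $t$. So the rate in (\ref{eq:asym}) is optimal, and the algorithm can diverge for every $\delta>1$.
\item[(b)] For every $t$, $\lambda$ and $\rho\in[\lambda,1/\lambda)$, the factors $\lambda^t$ in (\ref{eq:dd1}) and $\lambda^t/(1-\rho\lambda)$ in (\ref{eq:dd2}) are the smallest that are valid on all graphs.
\item[(c)] The constant $1/4$ in (\ref{eq:cor}) cannot be increased.
\end{itemize}
\end{thm}

\begin{IEEEproof}
Fix $\lambda>0$ and take $b=0$. Let $A$ have unit diagonal and all other entries equal to $a:=\lambda/(n-1)$, where $n$ is so large that $a<1$ and $(n-1)a^2\le1/4$. Its condition number is $(1+\lambda)/(1-a)$. If all initial messages equal $\frac12c_0s^2+h_0s$, then all messages at time $t$ equal $\frac12c_ts^2+h_ts$, where
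\begin{align}
c_{t+1}=-\frac{a^2}{1+(n-2)c_t},\qquad h_{t+1}=-\frac{(n-2)a\,h_t}{1+(n-2)c_t},\qquad x_i^{(t+1)}=-\frac{(n-1)h_t}{1+(n-1)c_t}. \label{eq:Kn}
\end{align}
The standard start from the all-ones vector has $c_0=0$ and $h_0=a$. By induction, $-2a^2\le c_t\le0$ and all denominators in (\ref{eq:Kn}) lie in $[1/2,1]$. Hence
\begin{align}
|x_i^{(t)}|\ge\Big(\frac{n-2}{n-1}\,\lambda\Big)^t. \label{eq:low}
\end{align}

(a) Choose $\lambda\in(r,\delta)$ and then $n$ large.

(b) For $\lambda<1$, the objective satisfies (\ref{eq:dd}) with unit weights. Letting $n\to\infty$ in (\ref{eq:low}) shows that (\ref{eq:dd1}) is optimal. Next take $c_0=-\rho a$ and $h_0=1/(n-1)$, so that (\ref{eq:init2}) holds and $\epsilon=1$. As $n\to\infty$, the denominators in (\ref{eq:Kn}) tend to $1-\rho\lambda$ for $t=0$, and to $1$ for each fixed $t\ge1$. So $|x_i^{(t+1)}|\to\lambda^t/(1-\rho\lambda)$.

(c) Take $A$ from (\ref{eq:had}) with any $\sigma\in(1/2,1)$. Then $A_{ii}=1$, $S_i=\sigma^2$, $\beta=\sigma<1$, and $\alpha=\sigma/\sqrt N$ is arbitrarily small. For large $N$ we have $p:=\sigma^2(N-1)/N>1/4$. From a standard start, the curvatures $\nabla_1^2g_{ij}^{(t)}$ share a value $G_t$, with $G_0=1$ and $G_{t+1}=1-p/G_t$. While $G_t>0$,
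\begin{align*}
G_t-G_{t+1}=G_t+p/G_t-1\ge2\sqrt p-1>0.
\end{align*}
So $G_t\le0$ after finitely many steps, and the algorithm is ill posed. This is the failure mechanism identified in \cite{Malioutov}.
\end{IEEEproof}

\section{Conclusions}\label{sec6}

Synchronous message-passing solves every pairwise separable problem with condition number $\kappa\le2$. Its worst-case asymptotic rate is exactly $\kappa-1$, and it can diverge for every larger condition number. The underlying Lyapunov function also gives a convergence criterion based on squared couplings, and a maximum principle gives the optimal constants in the setting of \cite{ZF}. Three questions are left open. We do not know whether the global bound (\ref{eq:rate}) holds with $\delta$ in place of $q$. We have no single condition that contains both square dominance and scaled diagonal dominance. Finally, Lemma~\ref{lem:2} relies on the order of the updates, so asynchronous schedules would need a different argument.

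\begin{thebibliography}{99}
\bibitem{Pearl} J. Pearl, {\em Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann, 1988.
\bibitem{Weiss} Y. Weiss and W. T. Freeman, ``Correctness of belief propagation in Gaussian graphical models of arbitrary topology,'' {\em Neural Computation}, vol. 13, 2001.
\bibitem{Malioutov} D. M. Malioutov, J. K. Johnson and A. S. Willsky, ``Walk-sums and belief propagation in Gaussian graphical models,'' {\em J. Machine Learning Research}, vol. 7, 2006.
\bibitem{RoyQ} C. C. Moallemi and B. Van Roy, ``Convergence of min-sum message passing for quadratic optimization,'' {\em IEEE Trans. Information Theory}, vol. 55, 2009.
\bibitem{Ruozzi} N. Ruozzi and S. Tatikonda, ``Message-passing algorithms for quadratic minimization,'' {\em J. Machine Learning Research}, vol. 14, 2013.
\bibitem{Su} Q. Su and Y.-C. Wu, ``On convergence conditions of Gaussian belief propagation,'' {\em IEEE Trans. Signal Processing}, vol. 63, 2015.
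\bibitem{Watanabe} Y. Watanabe, ``Gaussian belief propagation and periodic Jacobi matrices on trees: Spectral curve, antibound poles, and fixed points,'' arXiv:2611.29381.
\bibitem{Roy} C. C. Moallemi and B. Van Roy, ``Convergence of min-sum message-passing for convex optimization,'' {\em IEEE Trans. Information Theory}, vol. 56, 2010; arXiv:0705.4253.
\bibitem{ZF} Z. Zhang and M. Fu, ``Convergence of message-passing for distributed convex optimisation with scaled diagonal dominance,'' arXiv:1904.04465.
\bibitem{Ding} K. Ding, M. Maros and G. Scutari, ``A new decomposition paradigm for graph-structured nonlinear programs via message passing,'' arXiv:2512.24676.
\bibitem{Rangan} S. Rangan, P. Schniter, A. K. Fletcher and S. Sarkar, ``On the convergence of approximate message passing with arbitrary matrices,'' arXiv:1402.3210.
\bibitem{Goles} E. Goles and J. Olivos, ``Periodic behaviour of generalized threshold functions,'' {\em Discrete Mathematics}, vol. 30, 1980.
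\bibitem{Marcus} C. M. Marcus and R. M. Westervelt, ``Dynamics of iterated-map neural networks,'' {\em Physical Review A}, vol. 40, 1989.
\bibitem{TAP} D. J. Thouless, P. W. Anderson and R. G. Palmer, ``Solution of `Solvable model of a spin glass','' {\em Philosophical Magazine}, vol. 35, 1977.
\bibitem{DMM} D. L. Donoho, A. Maleki and A. Montanari, ``Message-passing algorithms for compressed sensing,'' {\em Proc. National Academy of Sciences}, vol. 106, 2009.
\bibitem{BT} J. Bourgain and L. Tzafriri, ``Invertibility of `large' submatrices with applications to the geometry of Banach spaces and harmonic analysis,'' {\em Israel J. Mathematics}, vol. 57, 1987.
\bibitem{KS} M. Kotani and T. Sunada, ``Zeta functions of finite graphs,'' {\em J. Math. Sci. Univ. Tokyo}, vol. 7, 2000.
\end{thebibliography}

\end{document}
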